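\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rmx}{\rho_{\max}}

\title{A Sharp Computational Threshold for Policy Evaluation\\ with General Smooth Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal-difference learning with gradient correction (TDC) finds a stationary point of the projected Bellman error under general smooth function approximation, but such a point can be far from the value function. We ask when the value function itself can be learned efficiently. Call a function class $c$-aligned if the prediction error always has cosine at least $c$ with the tangent plane. This is a Polyak--\L{}ojasiewicz condition, and any fixed $c>0$ makes supervised regression tractable. We show that policy evaluation from i.i.d.\ on-policy transitions has a sharp threshold at the discount factor $\gamma$. If $c>\gamma$, a linear-memory two time-scale algorithm learns the value function at rate $\tilde{\mathcal O}(1/T)$. If $c<\gamma$, every algorithm needs time exponential in the number of parameters, although polynomially many samples suffice statistically. For a single off-policy trajectory with importance ratios at most $\rmx$ and no shift in the state distribution, the complexity is $\rmx^{\lceil\log c/\log\gamma\rceil}$ up to polynomial factors. The lower bounds are unconditional in the oracle model. For explicitly given function classes, polynomial-time learning below the threshold would solve learning parity with noise.
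\end{abstract}

\section{Introduction}

A basic task in reinforcement learning (RL) is to estimate the value function $V^\pi$ of a policy. Unlike a supervised learner, the agent never sees a label $V^\pi(s)$. Temporal-difference (TD) learning builds labels from its own predictions, and it can diverge when the data are off-policy or the approximation is non-linear \citep{baird,tvr}. Gradient TD methods such as TDC restore stability by descending the mean-square projected Bellman error (MSPBE) $J$, for both linear \citep{sutton} and general smooth \citep{maei} function classes. \citet{wzz} proved that non-linear TDC reaches $\E\|\nabla J\|^2=\mathcal O(\log T/\sqrt T)$ along a single off-policy trajectory.

For linear classes, convergence comes with a bound on the distance to $V^\pi$ \citep{tvr,yu}. For general smooth classes it does not. \citet{wzz} close by asking whether the limit points of TDC are second-order stationary. Even a positive answer would not give accuracy: we will see that local and global minimizers of $J$ can both be useless. Some restriction on the class is unavoidable, since $\gamma=0$ is already non-convex regression. The natural question is therefore the following.
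\begin{quote}
\emph{If gradient descent can fit $V^\pi$ from labels, can some efficient algorithm learn $V^\pi$ from transitions?}
\end{quote}

In this paper, we show that the answer is no in general, and we locate the point at which it changes. We measure the ease of regression by the smallest cosine $c$ between the error $V_\theta-V^\pi$ and the tangent plane of the class. For on-policy data, $n$ consecutive transitions are enough when $\gamma^n<c$. When $\gamma^n>c$, they are not enough for any efficient algorithm.

\subsection{Challenges and Contributions}

\textbf{Descending an error that is not observed.} A few transitions do not give an unbiased gradient of $\|V_\theta-V^\pi\|^2$. Our algorithm instead moves toward the linear TD solution on the current tangent plane. The unobserved error decreases whenever it exceeds the error of that solution. Thus, with no assumption on the landscape, the algorithm is on average as accurate as linear TD on its own tangent features (Theorem~\ref{thm:general}). Above the threshold it converges to $V^\pi$ (Theorem~\ref{thm:upper}).

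\textbf{A lower bound for every algorithm.} A divergence example rules out one update rule. To rule out all of them, the transitions must carry no usable information about the solution, while the regression gradient points toward it everywhere. We construct such instances for every $c$ below the threshold (Theorem~\ref{thm:lower}). They are realizable, have no shift in the state distribution, and are statistically easy. Under a standard cryptographic assumption, they remain hard when the learner has the source code of the function class (Theorem~\ref{thm:lpn}).

\textbf{The price of bootstrapping.} The two bounds meet. They give the threshold $c=\gamma$ for i.i.d.\ samples and the exact exponent of $\rmx$ for Markovian samples (Corollary~\ref{cor:threshold}). They also show that policy evaluation can be exponentially hard when regression onto the class is well-conditioned and strongly convex for every target of comparable size (Corollary~\ref{cor:convex}).

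\subsection{Related Work}

\textbf{TD with non-linear function approximation.} The guarantees of \citet{maei}, \citet{xu} and \citet{wzz} concern stationarity of $J$; see \citet{zeng} for a recent study of TDC with two-layer networks. Semi-gradient TD has been analyzed for reversible chains \citep{ollivier}, and in the lazy \citep{cai} and mean-field \citep{settai} regimes. \citet{bb} give sufficient conditions for convergence of the expected on-policy dynamics, and show that multi-step returns relax them. The closest algorithms to ours are Zap Q-learning \citep{zap} and Gauss--Newton TD \citep{ke}. The latter has error bounds for smooth classes, up to a term that measures how well the tangent features fit the TD error. Our bound involves only the approximation of $V^\pi$, and it covers off-policy data.

\textbf{Lower bounds.} \citet{mou} and \citet{amortila} prove that the approximation factor of linear TD is statistically necessary under misspecification. We borrow from them the idea of hiding the part of $V^\pi$ that the features miss. The lower bounds of \citet{foster} and \citet{jia} hold under realizability, but they are statistical and rely on distribution shift. Computational barriers are known for policy optimization and exploration \citep{kane,gmr}, and \citet{gmr} also encrypt states using noisy parities. To our knowledge, no sharp computational threshold was known for evaluating a fixed policy.

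\textbf{Techniques.} Alignment is a form of the Polyak--\L{}ojasiewicz (PL) inequality \citep{karimi}, and it resembles the tangential cone condition for inverse problems \citep{hanke}. The fast time-scale combines per-decision importance sampling \citep{precup}, two independent batches \citep{yao}, and a truncated Neumann series \citep{ghadimi}. Hiding a bump from an oracle goes back to \citet{ny}. Theorem~\ref{thm:lpn} uses the key-dependent encryption of \citet{acps}.

\section{Preliminaries}

\subsection{Markov Decision Process}

We consider a Markov decision process with finite state and action spaces, discount factor $\gamma\in[0,1)$, and rewards $|r(s,a,s')|\le r_{\max}$. No upper bound below depends on the number of states. The target policy $\pi$ has state transition matrix $P$, Bellman operator $T^\pi$ and value function $V^\pi$, so $|V^\pi|\le V_{\max}:=r_{\max}/(1-\gamma)$. The behavior policy $\pi_b$ has stationary state distribution $\mu$, which we take to have full support. The ratio $\rho(s,a)=\pi(a|s)/\pi_b(a|s)$ is known. For functions of the state, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$.

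In the \emph{i.i.d.\ setting}, the learner receives $T$ independent transitions $(s,a,r,s')$ with $s\sim\mu$ and $a\sim\pi_b(\cdot|s)$. In the \emph{Markovian setting}, it receives one trajectory of $\pi_b$ of length $T$. Define
\[
C_n=\max_s\frac{(\mu P^n)(s)}{\mu(s)},\qquad \gamma_n=\gamma^n\sqrt{C_n}.
\]
Jensen's inequality gives $\|\gamma^nP^nf\|\le\gamma_n\|f\|$ for every $f$. If $\mu P=\mu$, in particular on-policy, then $\gamma_n=\gamma^n$.

\subsection{Function Approximation}

Let $\{V_\theta:\theta\in\R^N\}$ be a differentiable class. Write $\phi_\theta(s)=\nabla V_\theta(s)$ and $A_\theta=\E_\mu[\phi_\theta\phi_\theta^\top]$. Let $\Pi_\theta$ be the orthogonal projection onto $\{\phi_\theta^\top v:v\in\R^N\}$. The error, the value error and the MSPBE are
\[
e_\theta=V_\theta-V^\pi,\qquad L(\theta)=\|e_\theta\|^2,\qquad J(\theta)=\|\Pi_\theta(T^\pi V_\theta-V_\theta)\|^2 .
\]

\begin{definition}
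For $c\in(0,1]$, an instance is \emph{$c$-aligned} if $\|\Pi_\theta e_\theta\|\ge c\|e_\theta\|$ for all $\theta$.
\end{definition}

When $A_\theta$ is invertible, this says $\nabla L^\top A_\theta^{-1}\nabla L\ge4c^2L$. It is the PL inequality for the supervised loss, written so that it does not depend on the parameterization. A linear class that contains $V^\pi$ has $c=1$.

In the \emph{oracle model}, the learner accesses the class through queries. A query $\theta$ returns $V_\theta(s)$ and its derivatives in $\theta$ at all states $s$. All other computation is free.

\section{Tangent TD with Non-Linear Function Approximation}

We first explain why we do not descend $J$. Let the states $s=(s^1,s^2)\in\{\pm1\}^2$ be drawn uniformly and independently at every step, with zero rewards, so $V^\pi=0$. For $\zeta\in(0,1)$, take $V_\theta(s)=\theta s^1+\zeta\sin(\theta)s^2$. In the basis $(s^1,s^2)$, both $e_\theta$ and $\phi_\theta$ have slope in $[-\zeta,\zeta]$. Hence the instance is $\frac{1-\zeta^2}{1+\zeta^2}$-aligned. However,
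\[
J(\theta)=\frac{(\theta+\zeta^2\sin\theta\cos\theta)^2}{1+\zeta^2\cos^2\theta}
\]
satisfies $J(k\pi)<J(k\pi\pm\pi/2)$ for all large integers $k$. So $J$ has local minimizers with arbitrarily large value error, even when $c$ is arbitrarily close to $1$.

Fix a look-ahead $n\ge1$, with $n=1$ in the i.i.d.\ setting. A \emph{window} is a run $(s_0,a_0,r_0,\dots,s_n)$ of $\pi_b$. With $\rho_{0:j}=\prod_{i=0}^j\rho(s_i,a_i)$, define for each window
\begin{align*}
\phi&=\phi_\theta(s_0),\qquad d=\phi_\theta(s_0)-\gamma^n\rho_{0:n-1}\phi_\theta(s_n),\\
\delta&=\sum_{j=0}^{n-1}\gamma^j\rho_{0:j}r_j+\gamma^n\rho_{0:n-1}V_\theta(s_n)-V_\theta(s_0).
\end{align*}
For $s_0\sim\mu$ and a regularization weight $\lambda\ge0$, let
\[
b_\theta=\E[\delta\phi],\qquad B_\theta=\E[\phi d^\top]+\lambda I,\qquad \omega(\theta)=B_\theta^{-1}b_\theta .
\]
Then $V_\theta+\phi_\theta^\top\omega(\theta)$ is the linear $n$-step TD solution on the tangent plane at $\theta$. Its error, and the approximation error of that plane, are
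\[
\hat L(\theta)=\|e_\theta+\phi_\theta^\top\omega(\theta)\|^2,\qquad
\mathcal E_\lambda(\theta)=\min_v\Big\{\|e_\theta+\phi_\theta^\top v\|^2+\tfrac\lambda2\|v\|^2\Big\}.
\]
Algorithm~\ref{alg} estimates $\omega(\theta)$ on the fast time-scale and follows it on the slow one. It needs $\mathcal O(N)$ memory and no second derivatives. Each window costs $\mathcal O(N+n)$ arithmetic operations and two evaluations of $(V_\theta,\phi_\theta)$. In the Markovian setting, $\tau$ transitions are discarded before each window. In the i.i.d.\ setting, $\tau=0$.

\begin{algorithm}[h]
\caption{Tangent TD}\label{alg}
\textbf{Input}: $K,m,M,n,\tau,\alpha,\beta,\lambda,\theta_0$
\begin{algorithmic}[1]
\FOR{$k=0,\dots,K-1$}
\STATE $\omega\leftarrow0$; evaluate $\phi,d,\delta$ below at $\theta=\theta_k$
\FOR{$i=1,\dots,m$}
\STATE On $M$ new windows, $y\leftarrow\frac1M\sum(\delta-d^\top\omega)\phi-\lambda\omega$
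\STATE On $M$ new windows, $\omega\leftarrow\omega+\beta\big(\frac1M\sum(\phi^\top y)d+\lambda y\big)$
\ENDFOR
\STATE $\theta_{k+1}=\theta_k+\alpha\omega$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Non-asymptotic Error Bounds}

\begin{assumption}[Smoothness]\label{a:smooth}
For all $s,\theta,\theta'$, we have $\|\phi_\theta(s)\|\le C_\phi$ and $\|\phi_\theta(s)-\phi_{\theta'}(s)\|\le D_v\|\theta-\theta'\|$.
\end{assumption}
\begin{assumption}[Non-singularity]\label{a:sing}
$A_\theta\succeq\lambda_vI$ for all $\theta$, where $\lambda_v>0$.
\end{assumption}
\begin{assumption}[Bounded ratios]\label{a:rho}
$\rho(s,a)\le\rmx$ for all $s,a$.
\end{assumption}
\begin{assumption}[Ergodicity, Markovian setting only]\label{a:mix}
There are $m_0>0$ and $\kappa\in(0,1)$ such that, from any initial state, the law of $s_t$ under $\pi_b$ is within $m_0\kappa^t$ of $\mu$ in total variation.
\end{assumption}

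\citet{wzz} make these assumptions, and also require bounded values and Lipschitz Hessians. Boundedness excludes linear classes, so we impose it only in the first theorem. Throughout, $\lambda\le C_\phi^2$. The remaining parameters are specified in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{a:smooth}, \ref{a:rho} and \ref{a:mix} hold. Suppose that $|V_\theta(s)|\le C_v$ and that all singular values of $B_\theta$ are at least $\sigma>0$, for all $\theta$ and $s$. Let $\alpha=1/\sqrt K$, and let $W$ be independent and uniform on $\{0,\dots,K-1\}$. Then in both settings,
\[
\E L(\theta_W)\le\E\hat L(\theta_W)+\mathcal O\big(\log T/\sqrt T\big).
\]
If $\gamma_n<1$, the condition on $B_\theta$ follows from either $\lambda>0$ or Assumption~\ref{a:sing}, and
\[
\E L(\theta_W)\le\frac{\E\,\mathcal E_\lambda(\theta_W)}{1-\gamma_n^2}+\mathcal O\big(\log T/\sqrt T\big).
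\]
\end{theorem}

The second bound is the classical error bound for linear TD \citep{tvr,yu}, with the learned tangent plane in place of a fixed subspace. Alignment turns it into global convergence.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:smooth}--\ref{a:mix} hold, and let the instance be $c$-aligned with $c>\gamma_n$. For every $\epsilon\in(0,1)$, Algorithm~\ref{alg} with $\lambda=0$ achieves $L(\theta_K)\le\epsilon$ with probability at least $9/10$, using
\[
T\le\mathsf p\cdot(n+\tau)\,\rmx^{\,n}\,\frac{\log^2(2/\epsilon)}{\epsilon}
\]
transitions. Here $\mathsf p$ is a polynomial in $C_\phi$, $D_v$, $1/\lambda_v$, $V_{\max}$, $L(\theta_0)$ and $1/(c-\gamma_n)$, and $\tau$ is the mixing time in \eqref{eq:tau}.
\end{theorem}

Taking $\gamma=0$ recovers the fact that supervised regression is tractable for every $c>0$.

\subsection{Lower Bounds}

We say that a learner \emph{succeeds} if its output satisfies $L(\hat\theta)\le\frac12\|V^\pi\|^2$, that is, if it halves the error of the zero function.

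\begin{theorem}\label{thm:lower}
Let $\gamma\in(0,1)$, $n,N\ge1$, $\rho>1$ and $0<c<\gamma^n$. Put $\eta=(1-c/\gamma^n)/4$. There is a family of $c$-aligned instances with $N$ parameters, two actions and $r_{\max}=1$, with the following properties. Each instance has $\mu P=\mu$, $V_0=0$, $\|V^\pi\|\ge1$, and $V^\pi=V_u$ for some $u\in\{\pm1\}^N$. Assumptions~\ref{a:smooth} and \ref{a:sing} hold with
\[
C_\phi=\frac4{1-\gamma},\qquad D_v=\frac8{\eta(1-\gamma)},\qquad\lambda_v=\frac{c^2}N .
\]
Consider any randomized learner that uses $T$ transitions and $Q$ queries, where $T+Q+1\le e^{\eta N/4}/10$, in either of these cases:
\begin{enumerate}
\item[(1)] the i.i.d.\ setting with $\pi_b=\pi$;
\item[(2)] the Markovian setting with $T\le\eta N\rho^{\,n+1}/40$, for a behavior policy with $\rmx=\rho$, $m_0=1$ and $\kappa=1/\rho$.
\end{enumerate}
Then on some instance of the family, the learner succeeds with probability at most $1/4$. If it may output an arbitrary function $\hat V$, then on some instance $\|\hat V-V^\pi\|\ge c\|V^\pi\|$ with probability at least $3/4$.
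\end{theorem}

Theorems~\ref{thm:upper} and \ref{thm:lower} together give our main result.

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Fix $\gamma,c\in(0,1)$ such that $\log c/\log\gamma$ is not an integer, and let $n^*=\lceil\log c/\log\gamma\rceil$. Consider $c$-aligned instances that satisfy Assumptions~\ref{a:smooth}--\ref{a:mix} and $\mu P=\mu$.
\begin{enumerate}
\item[(1)] In the i.i.d.\ setting, polynomially many transitions and queries suffice if $c>\gamma$. If $c<\gamma$, every learner needs $T+Q=e^{\Omega(N)}$.
\item[(2)] In the Markovian setting, $\rmx^{n^*}$ times polynomially many transitions and queries suffice. If $c<\gamma$ and $\rmx>1$, every learner with $Q=e^{o(N)}$ needs $T>\eta N\rmx^{n^*}/40$ for large $N$, where $\eta=(1-c\gamma^{1-n^*})/4$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Convex regression does not help]\label{cor:convex}
Let $\Lambda\ge1$, $c_\Lambda=(600\Lambda)^{-2}$ and $1-c_\Lambda\le\gamma<1$. There are instances as in Theorem~\ref{thm:lower} on which $\theta\mapsto\|V_\theta-f\|^2$ is strongly convex, with condition number at most $3$, for every function $f$ with $\|f\|\le\Lambda\|V^\pi\|$. On these instances, success requires $T+Q=e^{\Omega(N)}$ in the on-policy i.i.d.\ setting. In the Markovian setting, it requires $T+Q=e^{\Omega(N)}$ or $T\ge N\rmx^{c_\Lambda/(1-\gamma)}/320$.
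\end{corollary}

The hardness does not depend on hiding the class behind an oracle. In the problem of learning parity with noise (LPN), one must recover a uniform key $k\in\mathbb F_2^{D}$ from independent samples $(a,a^\top k+\xi)$. Here $a$ is uniform and $\xi\sim\mathrm{Bernoulli}(1/8)$. It is a standard assumption that no $\mathrm{poly}(D)$-time algorithm does so with constant probability.

\begin{theorem}\label{thm:lpn}
Let the parameters $\gamma,n,c,\rho$ of Theorem~\ref{thm:lower} be rational and computable in time $\mathrm{poly}(D)$. Suppose that $n$, $1/(1-\gamma)$, $1/c$ and $1/\eta$ are at most $\mathrm{poly}(D)$. There are instances with $N=\mathrm{poly}(D)$ and the structural properties listed in Theorem~\ref{thm:lower}, in which a polynomial-time program evaluates $V_\theta(s)$ and $\phi_\theta(s)$.

Suppose that a polynomial-time learner, given this program, succeeds on each such instance with probability at least $1/2$, either in case (1), or in case (2) with $T\le\rho^{n+1}/10$. Then for large $D$, LPN can be solved in polynomial time with probability at least $1/3$.
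\end{theorem}

\textbf{Remark 1.} The obstruction is computational. For realizable smooth classes with $\mu P=\mu$, exhaustive search learns $V^\pi$ from polynomially many single transitions, whatever the value of $c$ (Proposition~\ref{prop:stat}).

\textbf{Remark 2.} In the hard instances, $\theta=0$ is a TD fixed point, so $J(0)=0$, and yet $L(0)=\|V^\pi\|^2$. Thus even global minimization of the MSPBE does not overcome the threshold.

\section{Proof Sketch}

This section outlines the argument. Complete proofs are in the appendix.

\textbf{Step 1.} For fixed $\theta$, the fast recursion is linear. Its mean approaches $\omega(\theta)$ geometrically, and its second moment stays bounded once $M\ge\rmx^n$. So logarithmically many fast steps give a nearly unbiased estimate of $\omega(\theta)$.

\textbf{Step 2.} Expanding the square in $\hat L$ gives
\begin{equation}\label{eq:key}
\nabla L(\theta)^\top\omega(\theta)=2\langle e_\theta,\phi_\theta^\top\omega(\theta)\rangle=\hat L(\theta)-L(\theta)-\|\phi_\theta^\top\omega(\theta)\|^2 .
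\end{equation}
Summing along the iterates proves Theorem~\ref{thm:general}. Under alignment, $\hat L\le\frac{1-c^2}{1-\gamma_n^2}L$. The factor is less than one exactly when $c>\gamma_n$, which proves Theorem~\ref{thm:upper}.

\textbf{Step 3.} In the hard instance, the state is a queue of future $\pm1$ rewards. The next $n$ rewards are encrypted. The later ones are visible up to unknown signs $u\in\{\pm1\}^N$, and they account for about a $\gamma^{2n}$ fraction of $\|V^\pi\|^2$. Labels $V^\pi(s)$ therefore reveal $u$. Transitions reveal nothing about $u$ until a reward is first seen in the visible part and later collected. That takes $n+1$ consecutive steps of $\pi$.

\textbf{Step 4.} The function class is linear in the visible part of the state. Inside a ball of radius almost $\sqrt N$ around $u$, it also gradually adds the encrypted part. Adding it at a constant slope keeps the alignment close to $\gamma^n$ everywhere. A query made without knowledge of $u$ hits the ball with exponentially small probability.

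\section{Conclusion}

We have shown that, in terms of the PL constant of the supervised problem, policy evaluation from i.i.d.\ on-policy transitions is tractable above the discount factor and intractable below it. Multi-step returns lower the threshold to $\gamma^n$. In the worst case, no efficient off-policy method avoids the cost $\rmx^n$ of obtaining them.

\textbf{Limitations:} The bounds match when $\mu P=\mu$. Under distribution shift, the upper bound involves $\gamma^n\sqrt{C_n}$ and may not be tight. The boundary case $c=\gamma^n$ is open, and the polynomial factors are not optimized. The hard classes are specially constructed, so particular architectures may be easier. We do not settle whether TDC avoids saddle points of $J$.

\appendix

\section{Useful Lemmas}

Let $G=I-\gamma^nP^n$. Importance sampling gives $\E[\delta|s_0]=-(Ge_\theta)(s_0)$ and $\E[d|s_0]=(G\phi_\theta)(s_0)$. Hence $\hat e=e_\theta+\phi_\theta^\top\omega(\theta)$ satisfies
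\begin{equation}\label{eq:normal}
\E_\mu[\phi_\theta\,G\hat e]=-\lambda\omega(\theta).
\end{equation}

\subsection{The TD Solution on a Tangent Plane}

\begin{lemma}\label{lem:approx}
If $\gamma_n<1$, then $\sigma_{\min}(B_\theta)\ge\lambda+(1-\gamma_n)\lambda_{\min}(A_\theta)$. If this quantity is positive, then $\hat L(\theta)\le\mathcal E_\lambda(\theta)/(1-\gamma_n^2)$.
\end{lemma}
\begin{proof}
For $f=\phi_\theta^\top v$, we have $v^\top B_\theta v=\langle f,Gf\rangle+\lambda\|v\|^2\ge(1-\gamma_n)\|f\|^2+\lambda\|v\|^2$. This proves the first claim.

For the second, write $\omega=\omega(\theta)$, fix any $v$, and put $f=\phi_\theta^\top(\omega-v)$. By \eqref{eq:normal},
\[
\langle f,G\hat e\rangle=-\lambda\omega^\top(\omega-v)\le\lambda\|v\|^2/4 .
\]
So $\langle f,\hat e\rangle\le\gamma_n\|f\|\|\hat e\|+\lambda\|v\|^2/4$. Since $e_\theta+\phi_\theta^\top v=\hat e-f$,
\[
\|e_\theta+\phi_\theta^\top v\|^2+\tfrac\lambda2\|v\|^2\ge\|\hat e\|^2-2\gamma_n\|f\|\|\hat e\|+\|f\|^2\ge(1-\gamma_n^2)\|\hat e\|^2.\qedhere
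\]
\end{proof}

\subsection{Moments of a Batch}

Assume $\sigma_{\min}(B_\theta)\ge\sigma$. For an error radius $\bar E$, define
\[
S=18C_\phi^4,\qquad Y=2V_{\max}+(1+\gamma_n)\bar E,\qquad R=C_\phi Y/\sigma .
\]
Let $\hat b$ and $\hat B$ be the averages of $\delta\phi$ and $\phi d^\top+\lambda I$ over $M\ge\rmx^n$ independent windows with $s_0\sim\mu$.

\begin{lemma}\label{lem:moments}
We have $\sigma^2\le\|B_\theta\|^2\le S/2$. For every $x$, both $\E\|\hat Bx\|^2$ and $\E\|\hat B^\top x\|^2$ are at most $S\|x\|^2$. If $\|e_\theta\|\le\bar E$, then $\|\omega(\theta)\|\le R$ and $\E\|\hat b-\hat B\omega(\theta)\|^2\le4SR^2$.
\end{lemma}
\begin{proof}
An average $\bar X$ of $M$ i.i.d.\ vectors satisfies $\E\|\bar X-\E X\|^2\le\E\|X\|^2/M$. Also, $\E\rho_{0:j}^2\le\rmx^n$ for $j<n$, because $\E\rho_{0:j}=1$.

Since $\|G\phi_\theta(s)\|\le2C_\phi$ and $\lambda\le C_\phi^2$, we get $\|B_\theta\|\le3C_\phi^2$. Moreover, $\E\|d\|^2\le4C_\phi^2\rmx^n$. So the second moments of $\hat Bx$ and $\hat B^\top x$ are at most $(9+4)C_\phi^4\|x\|^2$.

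Now write $\delta=\delta^*+\gamma^n\rho_{0:n-1}e_\theta(s_n)-e_\theta(s_0)$, where $\delta^*$ is $\delta$ with $V^\pi$ in place of $V_\theta$. Minkowski's inequality gives $(\E[(\delta^*)^2])^{1/2}\le2\rmx^{n/2}V_{\max}$. In addition,
\[
\E[\gamma^{2n}\rho_{0:n-1}^2e_\theta(s_n)^2]\le\rmx^n\gamma^{2n}\E_{\mu P^n}[e_\theta^2]\le\rmx^n\gamma_n^2\bar E^2 .
\]
Hence $\E\delta^2\le\rmx^nY^2$. We also have $\|b_\theta\|\le C_\phi\|Ge_\theta\|\le\sigma R$, so $\|\omega(\theta)\|\le R$ and $\E\|\hat b\|^2\le2\sigma^2R^2$. Finally,
\[
\E\|\hat b-\hat B\omega(\theta)\|^2\le4\sigma^2R^2+2SR^2\le4SR^2.\qedhere
\]
\end{proof}

\section{Non-asymptotic Analysis of Tangent TD}\label{app:upper}

\subsection{Choice of Step-sizes}

Given $\alpha\in(0,1)$ and $K\ge2$, we set
\[
M=\lceil\rmx^n\rceil,\qquad\beta=\frac{\sigma^2}{2S^2},\qquad m=\Big\lceil\frac{\log(1/\alpha)}{\beta\sigma^2}\Big\rceil .
\]
In the Markovian setting, $\tau$ is the least positive integer such that
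\begin{equation}\label{eq:tau}
2KmM\,m_0\kappa^\tau\le\min\{1/30,1/K\}.
\end{equation}
The algorithm uses $T=2KmM(n+\tau)$ transitions. Until Appendix~\ref{app:markov}, we take the windows to be independent with $s_0\sim\mu$, for any $n$.

\subsection{Tracking Error Analysis}

\begin{lemma}\label{lem:track}
If $\|e_\theta\|\le\bar E$, the output $\omega$ of the inner loop satisfies $\|\E\omega-\omega(\theta)\|\le\alpha R$ and $\E\|\omega\|^2\le9R^2$.
\end{lemma}
\begin{proof}
Let $z_i$ be the $i$-th inner iterate minus $\omega(\theta)$, so $\|z_0\|\le R$. Then
\[
z_{i+1}=z_i+\beta(\hat B')^\top(\xi-\hat Bz_i),\qquad\xi=\hat b-\hat B\omega(\theta).
\]
Here $\E\xi=0$, and $\hat B'$, $(\hat B,\hat b)$ and $z_i$ are independent. Thus $\E z_{i+1}=(I-\beta B_\theta^\top B_\theta)\E z_i$. Since $\beta\|B_\theta\|^2\le1$, we get $\|\E z_m\|\le(1-\beta\sigma^2)^mR\le\alpha R$.

By Lemma~\ref{lem:moments} and $2\beta S^2=\sigma^2$,
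\begin{align*}
\E\|z_{i+1}\|^2&\le(1-2\beta\sigma^2)\E\|z_i\|^2+\beta^2S\big(8SR^2+2S\,\E\|z_i\|^2\big)\\
&=(1-\beta\sigma^2)\E\|z_i\|^2+4\beta\sigma^2R^2 .
\end{align*}
Induction gives $\E\|z_m\|^2\le4R^2$, and so $(\E\|\omega\|^2)^{1/2}\le3R$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\Gamma=2\bar EC_\phi R+9(D_v\bar E+C_\phi^2)R^2$. On the event $L(\theta_k)\le\bar E^2$,
\[
\E[L(\theta_{k+1})\mid\theta_0,\dots,\theta_k]\le L(\theta_k)-\alpha\big(L(\theta_k)-\hat L(\theta_k)\big)+\alpha^2\Gamma .
\]
\end{lemma}
\begin{proof}
Write $\theta=\theta_k$ and $f=V_{\theta+\alpha\omega}-V_\theta$. Assumption~\ref{a:smooth} gives the pointwise bounds $|f|\le\alpha C_\phi\|\omega\|$ and $|f-\alpha\phi_\theta^\top\omega|\le\frac12D_v\alpha^2\|\omega\|^2$. Hence
\[
L(\theta_{k+1})=\|e_\theta+f\|^2\le L(\theta)+2\alpha\langle e_\theta,\phi_\theta^\top\omega\rangle+\alpha^2(D_v\bar E+C_\phi^2)\|\omega\|^2 .
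\]
Take conditional expectations, and apply Lemma~\ref{lem:track} and identity \eqref{eq:key}.
\end{proof}

\subsection{Proof under the i.i.d.\ Setting}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $\bar E=C_v+V_{\max}$, so that Lemma~\ref{lem:step} applies at every step. Summing over $k$ and dividing by $\alpha K$ gives
\begin{equation}\label{eq:explicit}
\E\big[L(\theta_W)-\hat L(\theta_W)\big]\le\frac{\bar E^2+\Gamma}{\sqrt K}.
\end{equation}
Since $T=\mathcal O(K\log^2K)$, this proves the first claim. The rest follows from Lemma~\ref{lem:approx}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:approx}, we may take $\sigma=(1-\gamma_n)\lambda_v$. Alignment gives $\mathcal E_0\le(1-c^2)L$. Therefore
\[
\hat L\le(1-\Delta)L,\qquad\Delta=\frac{c^2-\gamma_n^2}{1-\gamma_n^2}\in\big[(c-\gamma_n)^2,1\big].
\]
Let $L_0=\max\{1,L(\theta_0)\}$; any known upper bound on it also works. Set
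\[
\bar E^2=60L_0,\qquad x=\frac\epsilon{60L_0},\qquad\alpha=\min\Big\{\frac12,\frac{xL_0\Delta}\Gamma\Big\},\qquad K=\Big\lceil\frac{\log(1/x)}{\alpha\Delta}\Big\rceil .
\]
Let $k^*$ be the first $k$ with $L(\theta_k)>\bar E^2$. Our choices give $K\alpha^2\Gamma\le L_0x(1+\log(1/x))\le L_0$. By Lemma~\ref{lem:step}, $\E L(\theta_{K\wedge k^*})\le2L_0$, and so $\Prob(k^*\le K)\le1/30$.

The same lemma shows that $y_k=\E[L(\theta_k)\mathbf 1\{k^*>k\}]$ satisfies $y_{k+1}\le(1-\alpha\Delta)y_k+\alpha^2\Gamma$. Hence $y_K\le xL_0+\alpha\Gamma/\Delta\le\epsilon/30$. By Markov's inequality, $\Prob(L(\theta_K)>\epsilon)\le2/30$. Substituting the parameters into $T=2KmM(n+\tau)$, and using $1-\gamma_n\ge c-\gamma_n$, gives the stated bound.
\end{proof}

\subsection{Proof under the Markovian Setting}\label{app:markov}

Given all earlier windows, the first state of the next window has a law within $m_0\kappa^\tau$ of $\mu$. Couple the $2KmM$ windows one at a time with independent stationary windows. By \eqref{eq:tau}, the two runs differ with probability at most $\min\{1/30,1/K\}$.

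In Theorem~\ref{thm:upper}, the failure probability is therefore at most $3/30$. In Theorem~\ref{thm:general}, we have $|L-\hat L|\le(\bar E+C_\phi R)^2$ everywhere. So the right side of \eqref{eq:explicit} increases by at most $2(\bar E+C_\phi R)^2/K$. \qed

\section{Analysis of the Lower Bounds}

\subsection{The Hard Instances}

Note that $0<\eta<1/4$. Let $H=n+\lceil\log\eta/\log\gamma\rceil$, so that $\gamma^{H-n}\le\eta$. An instance is specified by a vector $u\in\{\pm1\}^N$ and two distributions $\nu_{+1},\nu_{-1}$ with disjoint finite supports. We call the points of these supports \emph{ciphertexts}. The \emph{value} $\chi(\ell)$ of a ciphertext $\ell$ is $v$ if $\ell$ lies in the support of $\nu_v$.

\textbf{The process.} A state is
\[
s=(\ell_0,\dots,\ell_{n-1};x_n,\dots,x_{H-1}),
\]
where each $\ell_j$ is a ciphertext and each $x_j$ is one of the $2N$ signed coordinate vectors of $\R^N$. Under $\mu$, all entries are independent, with $\ell_j\sim\frac12(\nu_{+1}+\nu_{-1})$ and $x_j$ uniform. There are two actions.
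\begin{itemize}
\item \emph{Shift} pays $\chi(\ell_0)$ and moves to $(\ell_1,\dots,\ell_{n-1},\ell';x_{n+1},\dots,x_{H-1},x')$. Here $\ell'\sim\nu_{u^\top x_n}$, and $x'$ is independent and uniform.
\item \emph{Reset} pays $0$ and draws a new state from $\mu$.
\end{itemize}
The target policy always shifts. In case (2), the behavior policy shifts with probability $1/\rho$, and the trajectory starts from $\mu$. Both actions preserve $\mu$, because $u^\top x_n$ is a uniform sign. Thus $\mu P=\mu$, and in case (2) we have $\rmx=\rho$, $m_0=1$ and $\kappa=1/\rho$.

Under $\pi$, the rewards from time $H$ onward have mean zero. So
\[
V^\pi=h+u^\top\psi,\qquad h(s)=\sum_{j=0}^{n-1}\gamma^j\chi(\ell_j),\qquad\psi(s)=\sum_{j=n}^{H-1}\gamma^jx_j .
\]
Put $p^2=\sum_{j=0}^{n-1}\gamma^{2j}$ and $q^2=\sum_{j=n}^{H-1}\gamma^{2j}$. By independence,
\begin{equation}\label{eq:orth}
\|h\|=p,\qquad\E_\mu[h\psi]=0,\qquad\E_\mu[\psi\psi^\top]=\frac{q^2}NI .
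\end{equation}
In particular, $\|V^\pi\|^2=p^2+q^2\ge1$, and
\begin{equation}\label{eq:frac}
\frac{q^2}{p^2+q^2}=\frac{\gamma^{2n}-\gamma^{2H}}{1-\gamma^{2H}}\ge(1-\eta^2)\gamma^{2n}\ge(1-\eta)^2\gamma^{2n}.
\end{equation}

\textbf{The function class.} Start from the function that is $0$ on $(-\infty,\eta]$, is $1$ on $[1-2\eta,\infty)$, and is linear in between. Convolve it twice with the uniform density on $[-\eta/4,\eta/4]$. The result $g$ is $C^2$ and piecewise polynomial. It equals $0$ for $t\le\eta/2$ and $1$ for $t\ge1-3\eta/2$, and
\[
0\le g'\le\frac1{1-3\eta}\le4,\qquad|g''|\le\frac8\eta .
\]
Define
\[
V_\theta=\theta^\top\psi+F(\theta)h,\qquad F(\theta)=1-g(t),\qquad t=\|\theta-u\|/\sqrt N,
\]
and the ball $\mathcal B_u=\{\theta:\|\theta-u\|<(1-\eta)\sqrt N\}$. Near every point outside $\mathcal B_u$, the class coincides with the linear class $\theta^\top\psi$.

We have $V_0=0$ and $V_u=V^\pi$. The function $T^\pi V_0-V_0=\chi(\ell_0)$ is orthogonal to $\phi_0=\psi$, so $J(0)=0$.

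\begin{lemma}\label{lem:instance}
Every such instance is $c$-aligned and satisfies Assumptions~\ref{a:smooth} and \ref{a:sing} with the constants of Theorem~\ref{thm:lower}. If $\theta\notin\mathcal B_u$, then $L(\theta)>\frac12\|V^\pi\|^2$.
\end{lemma}
\begin{proof}
The eigenvalues of $-\nabla^2F$ are $g''(t)/N$ and $g'(t)/(tN)$, and $g'(t)=0$ for $t\le\eta/2$. Hence
\begin{equation}\label{eq:F}
\|\nabla F\|\le4/\sqrt N,\qquad\|\nabla^2F\|\le8/(\eta N).
\end{equation}
Since $\phi_\theta=\psi+h\nabla F$ and $\|\psi(s)\|+|h(s)|\le1/(1-\gamma)$, Assumption~\ref{a:smooth} holds. By \eqref{eq:orth},
\[
A_\theta=\frac{q^2}NI+p^2\nabla F\nabla F^\top,
\]
and $q\ge\gamma^n\ge c$. This gives Assumption~\ref{a:sing}.

Alignment is trivial at $\theta=u$. Otherwise let $v=(\theta-u)/t$, so that $\|v^\top\psi\|=q$. Then
\[
e_\theta=t\,v^\top\psi-g(t)h,\qquad\phi_\theta^\top v=v^\top\psi-g'(t)h .
\]
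In the orthonormal basis $(v^\top\psi/q,\,-h/p)$, these functions have coordinates $(tq,\,g(t)p)$ and $(q,\,g'(t)p)$. Both slopes lie between $0$ and $p/((1-3\eta)q)$. The angle between the two functions is therefore at most the arctangent of that number. Using \eqref{eq:frac},
\[
\frac{\|\Pi_\theta e_\theta\|}{\|e_\theta\|}\ge\frac{(1-3\eta)q}{\sqrt{p^2+(1-3\eta)^2q^2}}\ge(1-3\eta)(1-\eta)\gamma^n\ge(1-4\eta)\gamma^n=c .
\]
Finally, outside $\mathcal B_u$ we have $L(\theta)=t^2q^2+p^2\ge(1-\eta)^2\|V^\pi\|^2>\frac12\|V^\pi\|^2$.
\end{proof}

\begin{lemma}\label{lem:ball}
If $\theta\in\mathcal B_u$, then $u^\top\theta>\sqrt{\eta N}\|\theta\|$. For fixed $\theta$ and uniform $u\in\{\pm1\}^N$, we have $\Prob(\theta\in\mathcal B_u)\le e^{-\eta N/2}$.
\end{lemma}
\begin{proof}
Expanding $\|\theta-u\|^2<(1-\eta)N$ gives $2u^\top\theta>\|\theta\|^2+\eta N\ge2\sqrt{\eta N}\|\theta\|$. The second claim follows from Hoeffding's inequality.
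\end{proof}

Call a ciphertext in the data \emph{initial} if it was created in a draw from $\mu$, and \emph{derived} if it was created by a shift. The values of initial ciphertexts are fresh uniform signs. A \emph{leak} is a reward paid by a derived ciphertext.

In the i.i.d.\ setting there are no leaks. In the Markovian setting, a leak at time $t$ requires shifts at all of the times $t-n,\dots,t$. Therefore
\begin{equation}\label{eq:leak}
\E[\text{number of leaks}]\le T\rho^{-(n+1)}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

We encrypt with a one-time pad $w\in\{\pm1\}^{K_0}$, where $K_0=\lceil10(n+1)^2e^{\eta N/2}\rceil$. Let $\nu_v$ be the law of $(j,vw_j)$ for a uniform index $j\le K_0$. The state space and $\mu$ then do not depend on $(u,w)$. Lemma~\ref{lem:instance} gives the structural claims. Draw $u$ and $w$ uniformly and independently. It suffices to bound the success probability averaged over this draw.

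Consider the \emph{blind run} of the learner, in which its first $Q$ queries are answered using the linear class $\theta^\top\psi$. Let $\mathcal H$ be the event that a query or the output of the blind run lies in $\mathcal B_u$. Outside $\mathcal H$, the real and blind runs coincide, and the learner fails by Lemma~\ref{lem:instance}. We show that $\Prob(\mathcal H)\le1/4$.

Define an \emph{ideal} data stream by replacing the displayed sign $vw_j$ of each newly created ciphertext with a fresh uniform sign. The ciphertext keeps its value $v$ for the purpose of rewards. The indices, values, actions and visible entries do not depend on $w$. Conditionally on these and on $u$, if all indices are distinct, the displayed signs are independent and uniform in both streams.

At most $(n+1)(T+1)\le(n+1)e^{\eta N/4}$ ciphertexts are created. So two indices collide with probability at most $1/20$, and passing to the ideal stream changes $\Prob(\mathcal H)$ by at most $1/20$.

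In the ideal stream, let $Z$ consist of the learner's random bits and all the data except the values of the leaks. Then $Z$ is independent of $u$, and it determines when the leaks occur. By \eqref{eq:leak} and Markov's inequality, there are more than $\eta N/4$ leaks with probability at most $1/10$.

Fix any $Z$ with at most $\eta N/4$ leaks. It can be completed to at most $2^{\eta N/4}$ data sets, and on each of them the blind run produces at most $Q+1$ points. This list of points does not depend on $u$. By Lemma~\ref{lem:ball}, it meets $\mathcal B_u$ with probability at most
\[
(Q+1)\,2^{\eta N/4}e^{-\eta N/2}\le(Q+1)e^{-\eta N/4}\le1/10 .
\]
Altogether, $\Prob(\mathcal H)\le\frac1{20}+\frac1{10}+\frac1{10}=\frac14$.

If the learner outputs a function $\hat V$, let $\hat\theta^\top\psi$ be its orthogonal projection onto the linear class. Apply the same argument to $\hat\theta$. When $\hat\theta\notin\mathcal B_u$, equations \eqref{eq:orth} and \eqref{eq:frac} give
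\[
\|\hat V-V^\pi\|\ge\|(\hat\theta-u)^\top\psi\|\ge(1-\eta)q\ge(1-\eta)^2\gamma^n\|V^\pi\|\ge c\|V^\pi\| .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lpn}}

We use the following known result, obtained by concatenating Reed--Solomon and Hadamard codes \citep{gs,stv}. For all $D$ and $\zeta>0$, one can construct in time $\mathrm{poly}(D/\zeta)$ a binary linear code $k\mapsto(w_i^\top k)_{i\le N}$ of dimension $D$ and length $N=\mathrm{poly}(D/\zeta)$. Given any word, one can list in time $\mathrm{poly}(D/\zeta)$ all $k$ whose codewords agree with it in at least $(\frac12+\zeta)N$ positions.

\textbf{The instance.} Take $\zeta=\eta/8$. For a key $k\in\mathbb F_2^D$, let $u_i=(-1)^{w_i^\top k}$. For a bit $b$, let $\nu_{(-1)^b}$ be the law of
\[
(U,\ Uk+\xi+b\mathbf 1).
\]
Here $U\in\mathbb F_2^{(2D+1)\times D}$ is uniform, and $\xi$ has i.i.d.\ Bernoulli$(1/8)$ entries, conditioned on having at most $D$ ones. The conditioning removes probability $e^{-\Omega(D)}$. Given $k$, a majority vote recovers $b$, so the two supports are disjoint and Lemma~\ref{lem:instance} applies.

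\textbf{The program.} The program contains the code and $64D$ LPN samples for $k$. It \emph{accepts} a candidate key that violates at most a quarter of these samples. By Hoeffding's inequality, $k$ is the only accepted key, except with probability at most $e^{-2D}+2^De^{-8D}$. Our family consists of the instances in which this holds.

The program can find $k$ from any $\theta\in\mathcal B_u$. For $t\ge0$, let $v^t_i=\mathrm{sign}(\theta_i)\mathbf 1\{|\theta_i|>t\}$. If $u^\top v^t\le\eta N/4$ for all $t$, then
\[
u^\top\theta=\int_0^\infty u^\top v^t\,dt\le\int_0^\infty\min\Big\{\frac{\eta N}4,\frac{\|\theta\|^2}{t^2}\Big\}dt=\sqrt{\eta N}\|\theta\|,
\]
contrary to Lemma~\ref{lem:ball}. So $u^\top v^t>\eta N/4$ for one of the at most $N$ distinct non-zero vectors $v^t$. Fill its zero entries with all $+1$ or with all $-1$. One of these two words agrees with $u$ in at least $(\frac12+\zeta)N$ positions.

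The program list-decodes all of these at most $2N$ words and tests each candidate. If it accepts a key, it knows $u$ and $\chi$, and it evaluates $V_\theta(s)$ and $\phi_\theta(s)$ to the requested precision. Otherwise $\theta\notin\mathcal B_u$, and it correctly returns $\theta^\top\psi(s)$ and $\psi(s)$.

\textbf{The reduction.} Given LPN samples, we build the program and simulate the data without knowing $k$. Each ciphertext uses a fresh block of samples $(U,y)$, where $y=Uk+\xi$.
\begin{itemize}
\item For an initial ciphertext, draw a bit $b$ and output $(U,y+b\mathbf 1)$. Its value $(-1)^b$ is known to us.
\item For a ciphertext derived from $(-1)^b$ times the $i$-th coordinate vector, output $(U',y+b\mathbf 1)$ with $U'=U+\mathbf 1w_i^\top$. The matrix $U'$ is uniform, and $y+b\mathbf 1=U'k+\xi+(w_i^\top k+b)\mathbf 1$. So this encrypts the correct value $(-1)^bu_i$.
\end{itemize}
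Up to total variation $\mathrm{poly}(D)e^{-\Omega(D)}$, the simulation is exact until the first leak. By \eqref{eq:leak}, a leak occurs with probability at most $1/10$. If the learner succeeds, then $\hat\theta\in\mathcal B_u$, and the procedure above recovers $k$. This happens with probability at least $\frac12-\frac1{10}-o(1)$. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
We have $\gamma_n=\gamma^n$ and $\gamma^{n^*}<c<\gamma^{n^*-1}$. For (1), apply Theorems~\ref{thm:upper} and \ref{thm:lower} with $n=1$. For (2), apply Theorem~\ref{thm:upper} with $n=n^*$ and Theorem~\ref{thm:lower} with $n=n^*-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Apply Theorem~\ref{thm:lower} with $n=\lfloor c_\Lambda/(1-\gamma)\rfloor$ and $c=\gamma^n/2$, so that $\eta=1/8$. This gives the lower bounds. By \eqref{eq:orth},
\[
\nabla^2\|V_\theta-f\|^2=\frac{2q^2}NI+2p^2\nabla F\nabla F^\top+2\big(p^2F-\langle h,f\rangle\big)\nabla^2F .
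\]
By \eqref{eq:F}, the last two terms together have norm at most
\[
\frac{24p^2+16p\|f\|}{\eta N}\le\frac{320\Lambda p\|V^\pi\|}N .
\]
On the other hand,
\[
\frac{p^2}{\|V^\pi\|^2}=\frac{1-\gamma^{2n}}{1-\gamma^{2H}}\le\frac{2n(1-\gamma)}{1-\eta^2}\le\frac1{(400\Lambda)^2}.
\]
So that norm is at most $0.8\|V^\pi\|^2/N\le q^2/N$. All eigenvalues of the Hessian therefore lie in $[q^2/N,\,3q^2/N]$.
\end{proof}

\subsection{Learning with Unlimited Computation}

For completeness, we include the standard minimax argument behind Remark 1.

\begin{proposition}\label{prop:stat}
Let Assumptions~\ref{a:smooth}, \ref{a:rho} and \ref{a:mix} hold. Suppose that $\mu P=\mu$ and that $V^\pi=V_{\theta^*}$ with $\|\theta^*\|\le R_0$. With unlimited queries, one can achieve $L(\hat\theta)\le\epsilon$ with probability at least $9/10$. The number of transitions needed is polynomial in $N$, $\rmx$, $C_\phi$, $R_0$, $V_{\max}$, $1/(1-\gamma)$, $1/\epsilon$ and the mixing time.
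\end{proposition}
\begin{proof}
Take a $\zeta$-net of the ball of radius $R_0$, with at most $(1+2R_0/\zeta)^N$ points. Let $\mathcal F$ be the corresponding set of functions, and let $U=V_{\max}+2C_\phi R_0$. For $f,f'\in\mathcal F$, define
\[
\mathcal D(f,f')=\langle f-f',(I-\gamma P)(f-V^\pi)\rangle=\E\Big[(f-f')(s)\big(f(s)-\rho(s,a)(r+\gamma f(s'))\big)\Big].
\]
By Hoeffding's inequality and a union bound, polynomially many transitions estimate all these numbers within $\zeta$, with probability at least $19/20$. In the Markovian setting, thin the trajectory as in Appendix~\ref{app:markov}.

Output the $\hat f\in\mathcal F$ that minimizes the estimate of $\max_{f'}\mathcal D(\hat f,f')$. Some $f^*\in\mathcal F$ satisfies $\|f^*-V^\pi\|_\infty\le C_\phi\zeta$. Then
\[
\max_{f'}\mathcal D(f^*,f')\le2UC_\phi\zeta,\qquad\mathcal D(\hat f,f^*)\ge(1-\gamma)\|\hat f-V^\pi\|^2-2UC_\phi\zeta .
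\]
Hence $(1-\gamma)\|\hat f-V^\pi\|^2\le(2+4UC_\phi)\zeta$. It suffices to take $\zeta=(1-\gamma)\epsilon/(2+4UC_\phi)$.
\end{proof}

\end{document}
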